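# Nested RIP Conditions for Compressed Sensing with Coherent Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $l_1$-analysis recovery of signals that are nearly $k$-sparse in a tight frame. Our conditions use a nested constant $\omega_{a,s}$, which exceeds neither the isometry constant $\delta_s$ nor the orthogonality constant $\theta_{a,s}$. For $t=s/k\ge 4/3$, the sharp condition $\delta_s<\sqrt{(t-1)/t}$ remains sufficient with $\omega_{a,s}$ in place of $\delta_s$, for an explicit $a<s$ that is about $s/4$ when $t$ is large. The same is true of $\delta_s<t/(4-t)$ for $t<4/3$, provided $2ks/(4k-s)$ is an integer. Both results follow from one criterion, which also weakens the condition $\delta_a+C_{a,b,k}\theta_{a,b}<1$ and extends it to $a>k$. Over the class of all tight frames, we find the best threshold for $\omega_{a,s}$ exactly in two ranges of orders, and asymptotically as $k\to\infty$ in the remaining range.

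## 1. Introduction

In compressed sensing, a signal $f\in\mathbb R^n$ is to be estimated from data
$$y=\Phi f+z, \tag{1}$$
where the matrix $\Phi$ is known and the error $z$ lies in a known set $\mathcal B$. Let $D\in\mathbb R^{n\times d}$ be a tight frame, normalized by $DD^*=I$. When $D^*f$ is nearly $k$-sparse, a standard estimator is a solution $\hat f$ of the $l_1$-analysis problem
$$\min_{\tilde f\in\mathbb R^n}\|D^*\tilde f\|_1\quad\text{subject to}\quad y-\Phi\tilde f\in\mathcal B. \tag{2}$$

The usual hypotheses on $\Phi$ can be expressed through the symmetric matrix
$$E=D^*(\Phi^*\Phi-I)D .$$
Write $E_{B,A}$ for its submatrix with rows in $B$ and columns in $A$, and $\|\cdot\|$ for the spectral norm. The $D$-RIP constant $\delta_s$ of Candès et al. [1] is the least number such that $|\langle x,Ex\rangle|\le\delta_s\|Dx\|_2^2$ for all $s$-sparse $x$. The $D$-restricted orthogonality constant of Lin, Li and Shen [2] is
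$$\theta_{a,b}=\max\{\|E_{B,A}\|:\ |A|\le a,\ |B|\le b\},$$
where $A$ and $B$ may overlap.

Wang and Wang [3] proved that (2) is stable if, for some integers $1\le a\le k$ and $b\ge1$,
$$\delta_a+C_{a,b,k}\theta_{a,b}<1,\qquad C_{a,b,k}=\max\Big\{\frac{2k-a}{\sqrt{ab}},\sqrt{\frac{2k-a}{a}}\Big\}. \tag{3}$$
This carried a theorem of Cai and Zhang [4] over to frames. For $D=I$, Cai, Wang and Xu [5, 6] gave related conditions with $a>k$, under restrictions linking $b$ to $a-k$.

For a single isometry constant of order $s=tk\ge2$, the best condition is
$$\delta_s<\delta_*(t)=\begin{cases}t/(4-t),&t\le4/3,\\ \sqrt{(t-1)/t},&t\ge4/3.\end{cases} \tag{4}$$
It is due to Cai and Zhang [7] and Zhang and Li [8] for $D=I$, and it cannot be raised uniformly in $k$. It was extended to tight frames in [9–11] and recently to the LASSO in [12].

Since the numbers in (4) are optimal, we weaken the quantity that they bound. Define the *nested constant*
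$$\omega_{a,s}=\max\{\|E_{S,A}\|:\ A\subseteq S,\ |A|\le a,\ |S|\le s\}.$$
Because $\|Dx\|_2\le\|x\|_2$, we have $\|E_{S,S}\|\le\delta_{|S|}$. Hence
$$\omega_{a,s}\le\min\{\delta_s,\theta_{a,s}\}. \tag{5}$$

Our main result, Theorem 5, is a recovery criterion valid for all $a,b,k$. It contains (3), and it shows for example that each of
$$\omega_{k,2k}<\frac1{\sqrt2},\qquad \omega_{2k/3,\,k}<\frac13\quad(\text{when }3\text{ divides }k)$$
guarantees stable recovery. These replace $\delta_{2k}<1/\sqrt2$ and $\delta_k<1/3$. The gain is strict even for $D=I$. For every $k\ge2$, some matrix satisfies the first condition although none of its scalar multiples satisfies (3) or (4) at any order.

Section 2 proves a decomposition lemma. Section 3 derives the recovery conditions and studies their sharpness.

## 2. Preliminaries

Let $v_{[j]}$ keep the $j$ largest entries of $v$ in modulus, and let $v_{-[j]}=v-v_{[j]}$. Let $v_A$ keep the entries indexed by $A$. Appending zero columns to $D$ changes neither (2) nor any of our constants, so we may take $d$ as large as needed.

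Fix $k$. For $a>0$ put
$$\gamma_a=\begin{cases}\dfrac{2k-a}{a},&a\le k,\\[2mm] \displaystyle\max_{m\in\mathbb Z,\ m\ge k}\frac{k(m-e)}{m^2+ke},&a=k+e>k.\end{cases} \tag{6}$$
For positive integers $a,b$ put
$$a'=\min\{a,k\},\qquad s=a'+b,\qquad C^2=C_{a,b,k}^2=\max\Big\{\frac{(2k-a')^2}{a'b},\ \gamma_a\Big\}. \tag{7}$$
For $a\le k$ this is the constant in (3). For $a>k$ it is given by $C^2=\max\{k/b,\gamma_a\}$.

**Lemma 1** ([7, Lemma 1.1]). *Let $\eta>0$ and let $N$ be a positive integer. If $\|v\|_\infty\le\eta$ and $\|v\|_1\le N\eta$, then $v$ is a convex combination of $N$-sparse vectors $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}v$, $\|u\|_1=\|v\|_1$ and $\|u\|_\infty\le\eta$.*

**Lemma 2.** *The number $\gamma_a$ is positive and strictly decreasing in $a$. It equals $(2k-a)/a$ for $a\le4k/3$. For $a>k$,*
$$\gamma_a\le\tfrac12\big(\sqrt{a/(a-k)}-1\big). \tag{8}$$
*If $k\to\infty$ and $a/k\to t\ge4/3$, then $\gamma_a\to\frac12(\sqrt{t/(t-1)}-1)$.*

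*Proof.* The fraction in (6) decreases strictly in $e$. It is positive for $m>e$, and its maximum at $e=0$ is $1=\gamma_k$. As a function of real $m>0$, it increases up to $m_0=e+\sqrt{ea}$ and then decreases. Its value at $m_0$ is $k/(2m_0)$, which is the right side of (8). Also, $m_0\le k$ exactly when $a\le4k/3$, and then the maximum in (6) is at $m=k$. For the limit, take $m=\max\{k,\lceil m_0\rceil\}$. ∎

The next lemma is our main tool.

**Lemma 3.** *Suppose $|v_1|\ge|v_2|\ge\cdots$ and $\|v_{-[k]}\|_1\le\|v_{[k]}\|_1$. There is an integer $r$ with $a'\le r\le a$ and $r<s$ such that, for $A=\{1,\dots,r\}$, the vector $v_{A^c}$ is a convex combination of $(s-r)$-sparse vectors $u$ supported in $A^c$ and satisfying*
$$\|u\|_2\le C\|v_A\|_2 .$$

*Proof.* We may assume $v\ne0$.

*Case 1 ($a\le k$).* Take $r=a$ and $\alpha=\|v_A\|_2/\sqrt a$. Then $\|v_{A^c}\|_\infty\le\alpha$ and
$$\|v_{A^c}\|_1\le2\|v_{[k]}\|_1-\|v_A\|_1\le\Big(\frac{2k}a-1\Big)\|v_A\|_1\le(2k-a)\alpha .$$
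Apply Lemma 1 with $N=b$ and $\eta=\alpha\max\{1,(2k-a)/b\}$. Each resulting vector satisfies $\|u\|_2^2\le\eta(2k-a)\alpha=C^2\|v_A\|_2^2$.

*Case 2 ($a=k+e>k$).* Put $\alpha=\|v_{[k]}\|_2/\sqrt k$ and $\tau=k\alpha/b$. Let $\ell$ be the number of indices $i>k$ with $|v_i|>\tau$. Since $\|v_{-[k]}\|_1\le k\alpha=b\tau$, we have $\ell<b$.

If $\ell\le e$, take $r=k+\ell$. Then $\|v_{A^c}\|_\infty\le\tau$ and $\|v_{A^c}\|_1\le(b-\ell)\tau=(s-r)\tau$. Lemma 1 gives $(s-r)$-sparse vectors with
$$\|u\|_2^2\le b\tau^2=\frac kb\|v_{[k]}\|_2^2\le C^2\|v_A\|_2^2 .$$

If $\ell>e$, take $r=a$ and $\eta=|v_a|$, so that $\tau<\eta\le\alpha$. Then
$$\|v_{A^c}\|_\infty\le\eta,\qquad \|v_{A^c}\|_1\le k\alpha-e\eta\le(b-e)\eta=(s-r)\eta .$$
Lemma 1 gives $(s-r)$-sparse vectors with $\|u\|_\infty\le\eta$ and $\|u\|_1\le k\alpha-e\eta$.

Let $m=\lfloor k\alpha/\eta\rfloor$, and note that $m\ge\max\{k,e\}$. Under these two norm constraints, $\|u\|_2$ is largest when as many entries as possible have modulus $\eta$. Thus
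$$\|u\|_2^2\le(m-e)\eta^2+(k\alpha-m\eta)^2 .$$
Consider the quadratic
$$F(\xi)=(m-e)\xi^2+(k\alpha-m\xi)^2-\gamma_a(k\alpha^2+e\xi^2).$$
It is convex, because $\gamma_a\le1$ and $m\ge e$. For $j=m$ and $j=m+1$, definition (6) gives
$$F(k\alpha/j)=\frac{k\alpha^2}{j^2}\big[k(j-e)-\gamma_a(j^2+ke)\big]\le0 .$$
Since $\eta$ lies between these two points, $F(\eta)\le0$. Therefore
$$\|u\|_2^2\le\gamma_a(k\alpha^2+e\eta^2)\le C^2\|v_A\|_2^2 . \qquad∎$$

*Remark 4.* Case 1 is the estimate behind [3, 4]. Cutting the tail at $\tau$ comes from [7], where all $\ell$ large entries are moved into $A$. The new step is the case $\ell>e$, which lets us stop at $|A|=a$.

## 3. Nested RIP Conditions

As in [3], we consider the noise sets
$$\mathcal B_1=\{z:\|z\|_2\le\varepsilon\},\qquad \mathcal B_2=\{z:\|D^*\Phi^*z\|_\infty\le\varepsilon\}.$$
With the notation (7), define
$$\Lambda=\Lambda_{a,b,k}=\max\big\{\|(Ex)_A\|_2+C\|(Ex)_B\|_2\big\}. \tag{9}$$
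The maximum is over disjoint sets $A,B$ with $|A|\le a$, $|B|\le b$ and $|A|+|B|\le s$, and over unit vectors $x$ supported in $A$.

**Theorem 5.** *Let $D$ be a tight frame and let $a,b,k$ be positive integers with $\Lambda<1$. Suppose that (1) holds with $z\in\mathcal B$, and put $\sigma=\|(D^*f)_{-[k]}\|_1$. Every solution $\hat f$ of (2) satisfies the following bounds.*

*(i) If $\mathcal B=\mathcal B_1$, then*
$$\|\hat f-f\|_2\le\frac{2\sqrt2}{1-\Lambda}\Big(\sqrt{\frac{(1+\Lambda)k}{a'}}\,\varepsilon+\frac{\sigma}{\sqrt k}\Big).$$

*(ii) If $\mathcal B=\mathcal B_2$, then*
$$\|\hat f-f\|_2\le\frac{2\sqrt2}{1-\Lambda}\Big(\sqrt{\max\{a,k\}}\,\varepsilon+\frac{\sigma}{\sqrt k}\Big).$$

*Remark 6.* In particular, $\hat f=f$ when $\varepsilon=0$ and $D^*f$ is $k$-sparse.

*Remark 7.* Bounding the two terms of (9) separately gives $\Lambda\le\delta_a+C\theta_{a,b}$. Hence (3) is sufficient, and with the constant (7) it is also sufficient for all $a>k$ and all $b$. This bound uses only disjoint sets, so the condition of [4] is covered as well.

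*Proof of Theorem 5.* Put $h=\hat f-f$ and $g=D^*h$. Assume $h\ne0$, and order the coordinates so that $|g_1|\ge|g_2|\ge\cdots$.

Let $T$ index the $k$ largest entries of $D^*f$. From $\|D^*f+g\|_1\le\|D^*f\|_1$ and the triangle inequality, we get $\|g_{T^c}\|_1\le\|g_T\|_1+2\sigma$. Hence
$$\|g_{-[k]}\|_1\le\|g_{[k]}\|_1+2\sigma .$$
Form $v$ from $g$ by increasing the modulus of each of the first $k$ entries by $2\sigma/k$. Then Lemma 3 applies to $v$. Let $A$ and $r$ be as in that lemma, and put $x=g_A\ne0$.

Multiply the decomposition of $v_{A^c}$ coordinatewise by $g_i/v_i$, read as $0$ when $v_i=0$. Since $|g_i|\le|v_i|$, this gives a convex combination $g_{A^c}=\sum_j\pi_ju_j$ with $\|u_j\|_2\le C\|v_A\|_2$. Each support $B_j$ is disjoint from $A$, and $|B_j|\le s-r\le b$. Therefore
$$|\langle Ex,g\rangle|\le\sum_j\pi_j\big(\|(Ex)_A\|_2\|g_A\|_2+\|(Ex)_{B_j}\|_2\|u_j\|_2\big)\le\Lambda\|x\|_2\|v_A\|_2. \tag{10}$$

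Since $DD^*=I$, we have
$$g+Eg=D^*\Phi^*\Phi h. \tag{11}$$
In case (i), $\|\Phi h\|_2\le2\varepsilon$ and
$$\|\Phi Dx\|_2^2=\|Dx\|_2^2+\langle x,Ex\rangle\le(1+\Lambda)\|x\|_2^2.$$
In case (ii), $\|D^*\Phi^*\Phi h\|_\infty\le2\varepsilon$ and $\|x\|_1\le\sqrt a\|x\|_2$. Thus $\langle x,D^*\Phi^*\Phi h\rangle\le R\|x\|_2$, where $R=2\varepsilon\sqrt{1+\Lambda}$ in case (i) and $R=2\varepsilon\sqrt a$ in case (ii).

Take the inner product of (11) with $x$ and use (10). This yields
$$\|x\|_2\le R+\Lambda\|v_A\|_2 .$$
Also $\|v_A\|_2\le\|x\|_2+2\sigma\sqrt{a'}/k$. It follows that
$$\|v_A\|_2\le\frac{R+2\sigma\sqrt{a'}/k}{1-\Lambda}. \tag{12}$$

Finally,
$$\|v_{-[k]}\|_2^2\le\|v_{-[k]}\|_\infty\|v_{-[k]}\|_1\le\frac{\|v_{[k]}\|_1^2}k\le\|v_{[k]}\|_2^2.$$
Hence
$$\|h\|_2^2=\|g\|_2^2\le\|v\|_2^2\le2\|v_{[k]}\|_2^2\le\frac{2k}{a'}\|v_A\|_2^2 .$$
Substituting (12) proves both bounds. ∎

The two terms in (9) are norms of orthogonal pieces of one vector, so they can be estimated jointly. A related tradeoff was used for $\delta_{2k}$ by Andersson and Strömberg [13].

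**Corollary 8.** *Each of the following conditions guarantees stable recovery by (2).*

*(i) For some $a,b$, with the notation (7) and $p=\min\{\delta_a,1/(1+C^2)\}$,*
$$\omega_{a,s}^2<p^2+\frac{(1-p)^2}{C^2}. \tag{13}$$
*In particular, $\omega_{a,s}^2<1/(1+C^2)$ suffices, whatever the value of $\delta_a$.*

*(ii) For some $a\le k$ and some $b$, with $b_*=\min\{b,2k\}$, $j=\max\{0,a+b_*-2k\}$ and $p=\min\{\delta_a,a/(2k)\}$,*
$$\theta_{a,b}^2<\frac ja\,p^2+\frac{(1-p)^2}{C^2}. \tag{14}$$
*In particular, $\theta_{a,b}<\sqrt{ab_*}/(2k)$ suffices.*

*More precisely, (13) implies $\Lambda_{a,b,k}<1$, and (14) implies $\Lambda_{a,2k-a,k}<1$.*

*Proof.* For $x,A,B$ admissible in (9), put $P=\|(Ex)_A\|_2\le\delta_a$ and $Q=\|(Ex)_B\|_2$.

(i) We have $P^2+Q^2\le\omega_{a,s}^2$. The function $\varphi(\xi)=\xi^2+(1-\xi)^2/C^2$ decreases up to $\xi=1/(1+C^2)$, where it takes its minimum value $1/(1+C^2)$.

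Suppose $P+CQ\ge1$. If $P\le p$, then $P^2+Q^2\ge\varphi(P)\ge\varphi(p)$. If $P>p$, then $p=1/(1+C^2)$, and the Cauchy–Schwarz inequality gives $P^2+Q^2\ge\varphi(p)$. Both cases contradict (13).

(ii) The weight in $\Lambda_{a,2k-a,k}$ is $\sqrt{\gamma_a}$. Enlarging the sets, we may assume $|A|=a$ and $|B|=2k-a$.

Average $\|(Ex)_S\|_2^2\le\theta_{a,b}^2$ over the sets $S$ with $j$ elements in $A$ and $b_*-j$ elements in $B$. Then average it over all $b_*$-subsets of $A\cup B$. This gives
$$\frac jaP^2+\frac{b_*-j}{2k-a}Q^2\le\theta_{a,b}^2,\qquad \frac{b_*}{2k}(P^2+Q^2)\le\theta_{a,b}^2. \tag{15}$$

Let $\psi(\xi)=(j/a)\xi^2+(1-\xi)^2/C^2$, and note that $1/C^2=a(b_*-j)/(2k-a)^2$. Since $2kj\le ab_*$, the function $\psi$ is nonincreasing on $[0,a/(2k)]$. Its value at the right endpoint is $ab_*/(4k^2)$.

Suppose $P+\sqrt{\gamma_a}\,Q\ge1$. If $P\le p$, the first inequality in (15) gives $\theta_{a,b}^2\ge\psi(P)\ge\psi(p)$. If $P>p$, then $p=a/(2k)$. Cauchy–Schwarz gives $P^2+Q^2\ge a/(2k)$, so the second inequality gives $\theta_{a,b}^2\ge\psi(p)$. Both cases contradict (14). ∎

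*Remark 9.* Condition (14) involves exactly the constants of (3), and (3) implies it. For $a=b=k$ it reads $\min\{\delta_k,1/2\}+\theta_{k,k}<1$. For $a=k$ and $b=2k$, it replaces the bound $1-\delta_k$ on $\theta_{k,2k}$ by $\sqrt{p^2+(1-p)^2}$, which is never below $1/\sqrt2$.

To compare our conditions with (4), define the width
$$w(t)=\begin{cases}2t/(4-t),&0<t\le4/3,\\ 1,&4/3\le t\le2,\\ 2(t-1)/t,&2\le t\le3,\\ (t+1)^2/(4t),&t\ge3.\end{cases}$$

**Corollary 10.** *Let $s=tk$ and $a\ge w(t)k$ be positive integers. If $t<4/3$, assume also that $w(t)k$ is an integer. Then*
$$\omega_{a,s}<\delta_*(t)$$
*guarantees stable recovery by (2).*

*Proof.* Let $t\ge4/3$, so that $a\ge k$, and take $b=s-k$. Lemma 2 gives $\gamma_a\le\gamma_{w(t)k}\le1/(t-1)$ on each of the last three pieces of $w$. Thus $C^2=1/(t-1)$, and $1/(1+C^2)=(t-1)/t$.

Let $t<4/3$. Since $\omega_{a,s}$ is nondecreasing in $a$, we may take $a=w(t)k<k$ and $b=s-a$. Then
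$$1+C^2=1+\frac{(2k-a)^2}{a(s-a)}=\Big(\frac{4-t}{t}\Big)^2. \tag{16}$$
In both cases Corollary 8(i) applies. ∎

*Remark 11.* For $a<s$, this condition is strictly weaker than (4). Indeed, take $D=I$ and $E=\mu\mathbf 1\mathbf 1^*$ on $\mathbb R^s$, with $\mu>0$. Then $\omega_{a,s}=\sqrt{a/s}\,\delta_s$.

We can also avoid all orders of (3) and (4) at once. Let $k\ge2$ and $D=I$. Let $u\in\mathbb R^{2k+1}$ be a unit vector with equal entries, and put
$$\Phi=(I-uu^*)\oplus\operatorname{diag}(\sqrt{0.3},\sqrt{1.7}).$$
Then
$$\omega_{k,2k}\le\theta_{k,2k}=\max\Big\{\frac{\sqrt2\,k}{2k+1},\,0.7\Big\}<\frac1{\sqrt2}.$$
On the other hand, every multiple $\sqrt\kappa\,\Phi$ with $\kappa>0$ violates the earlier conditions:

- For $s\le1.96k$, the diagonal block gives $\delta_s\ge0.7\ge\delta_*(s/k)$.
- For $1.96k<s\le2k$, a flat $s$-sparse unit vector in the first block has $\|\Phi x\|_2^2<1/4$. Hence $\delta_s\ge1.45/1.95>1/\sqrt2$.
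- For $s>2k$, the kernel vector $u$ gives $\delta_s\ge1$.
- For $a\le k$ and any $b$, take disjoint sets of sizes $a$ and $\min\{b,2k-a\}$ in the first block. They give $C\theta_{a,b}\ge\kappa(2k-a)/(2k+1)\ge0.4\kappa$, while $\delta_a\ge1-0.3\kappa$.

We turn to sharpness. Say that a pair $(D,\Phi)$ *fails* if some $f$ with $k$-sparse $D^*f$ is not the unique solution of (2) for $y=\Phi f$ and $\mathcal B=\{0\}$. The next lemma uses matrices with a one-dimensional kernel, of the kind used by Davies and Gribonval [14] and by Cai and Zhang [4, 7].

**Lemma 12.** *Let $a$ be a positive integer and let $\rho=1/(1+\gamma_a)$. For $0\le p\le\rho$, put $\lambda=(\rho-p)/(1-\rho)$. There is a failing pair with $D=I$ such that, for every $b$:*

*(i) $\delta_a\le\max\{\lambda,p\}$ and $\theta_{a,b}^2\le\max\{\lambda^2,\ p^2+(1-p)^2/\gamma_a\}$;*

*(ii) if $a\le k$, then $\omega_{a,a+b}^2\le\max\{\lambda^2,\ p^2+(1-p)^2/C^2\}$;*

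*(iii) if $a\le k$, $a/3\le b\le2k-a$ and $\lambda\le p$, then $\theta_{a,b}\le(1-p)/C$.*

*Moreover, $\lambda\le p$ exactly when $p\ge1/(1+2\gamma_a)$.*

*Proof.* The last assertion is immediate from the definitions. Take $m=k$ if $a\le k$, and otherwise let $m$ attain the maximum in (6). Put
$$v=(\underbrace{1,\dots,1}_{k},\underbrace{k/m,\dots,k/m}_{m}),\qquad u=v/\|v\|_2,\qquad \rho_j=\|u_{[j]}\|_2^2. \tag{17}$$
Then $\rho_a=\rho$. Any matrix annihilating $v$ fails, because $v_{[k]}$ and $-v_{-[k]}$ have the same image and the same $l_1$ norm.

Let $c=1+\lambda=(1-p)/(1-\rho)$ and $\Phi=\sqrt c\,(I-uu^*)$. Then $E=\lambda I-cuu^*$ and $c\rho-\lambda=p$. For $|A|\le a$, the eigenvalues of $E_{A,A}$ lie in $[-p,\lambda]$. This bounds $\delta_a$.

For $A\subseteq S$ we have
$$E_{S,A}^*E_{S,A}=\lambda^2I+(c^2\|u_S\|_2^2-2c\lambda)u_Au_A^* .$$
Consequently, for every integer $q\ge a$,
$$\omega_{a,q}^2\le\max\{\lambda^2,\ p^2+c^2\rho(\rho_q-\rho)\}.$$
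Taking $S$ to be the set of all coordinates bounds every $\theta_{a,b}$ and proves (i). For $a\le k$ we have $\rho_{a+b}-\rho=\min\{b,2k-a\}/(2k)$, which proves (ii).

For (iii), put $\mu=c/(2k)=(1-p)/(2k-a)$. The hypothesis $\lambda\le p$ says that $\lambda\le\mu a/2$. Let $x$ be a unit vector supported in a set $A$ of size $a$, with mean $\bar x$ on $A$. Then $(Ex)_i=\lambda x_i-\mu a\bar x$. For $|B|=b$ this gives
$$\|(Ex)_B\|_2^2=\mu^2a^2b\,\bar x^2+\sum_{i\in A\cap B}(\lambda^2x_i^2-2\lambda\mu a\bar xx_i).$$

Each summand is at most $\mu^2ab(x_i-\bar x)^2$. To see this, regard the difference as a quadratic form in $(x_i,\bar x)$. Its coefficient of $\bar x^2$ is positive. Its determinant is
$$\lambda\mu^2a\,[2\mu ab-\lambda(a+b)],$$
which is nonnegative because $\lambda\le\mu a/2$ and $a\le3b$. Hence
$$\|(Ex)_B\|_2^2\le\mu^2ab\Big(a\bar x^2+\sum_{i\in A}(x_i-\bar x)^2\Big)=\mu^2ab=\frac{(1-p)^2}{C^2}. \qquad∎$$

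Let $\omega^*_{a,s}$ and $\theta^*_{a,b}$ be the infima of $\omega_{a,s}$ and $\theta_{a,b}$ over all failing pairs, in all dimensions. They are the best thresholds for exact recovery that hold for every tight frame.

**Theorem 13.** *Let $1\le a\le s$ and $s\ge2$. For $s\le2k$, put $a_0=2ks/(4k-s)$.*

*(i) If $s\le2k$ and $a\le\min\{k,a_0\}$, then*
$$(\omega_{a,s}^*)^2=\frac{a(s-a)}{(2k-a)^2+a(s-a)}.$$

*(ii) If $s\ge2k$ and $\gamma_a\ge k/(s-k)$, then $(\omega_{a,s}^*)^2=1/(1+\gamma_a)$.*

*(iii) In all other cases,*
$$\frac1{1+2\gamma_s}\ \ge\ \omega_{a,s}^*\ \ge\ \begin{cases}\omega^*_{\lfloor a_0\rfloor,s},&s<4k/3,\\ \sqrt{1-k/s},&s\ge4k/3.\end{cases}$$
*Both bounds tend to $\delta_*(t)$ when $k\to\infty$ and $s/k\to t\in(0,\infty)$.*

*Proof.* In (i) and (ii), the stated value is $1/(1+C^2)$ with $b=s-a'\ge1$. Corollary 8(i) therefore gives the lower bounds.

For the upper bound in (i), put $N=(2k-a)^2+a(s-a)$. Apply Lemma 12(ii) with $p=1/(1+C^2)=a(s-a)/N$. Then $p^2+(1-p)^2/C^2=p$, and
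$$\lambda=\frac{a(2k-s)}N,\qquad p-\lambda^2=\frac{a(2k-a)\,[2ks-a(4k-s)]}{N^2}\ge0.$$
Thus $\omega_{a,s}^2\le p$. For the upper bound in (ii), use (5) and Lemma 12(i) with $p=\rho$.

For the upper bound in (iii), apply Lemma 12(i) with $s$ in place of $a$ and with $p=\lambda=1/(1+2\gamma_s)$. Then use $\omega_{a,s}\le\delta_s$.

If $s<4k/3$, case (iii) means that $a>a_0\ge1$, and the lower bound follows from monotonicity in $a$. If $s\ge4k/3$, it means that $a>k$ and $\gamma_a<k/(s-k)$. The lower bound is then Corollary 8(i). The limits follow from Lemma 2, part (i) and (16). ∎

Parts (i) and (ii) show that the width $w(t)k$ in Corollary 10 cannot be lowered for $t\le3$, since their values increase strictly with $a$ and reach $\delta_*(t)^2$ at $a=w(t)k$. By Lemma 2, the same holds asymptotically for $t>3$.

The joint bounds (13) and (14) are also optimal in the following ranges.

**Theorem 14.** *Let $\delta\ge1/(1+2\gamma_a)$.*

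*(i) Suppose that $C^2=\gamma_a$, or that $a\le k$ and $b\ge k-a/2$. Then some failing pair has $\delta_a\le\delta$ and $\omega_{a,s}^2$ at most the right side of (13), evaluated at $\delta_a=\delta$.*

*(ii) Suppose that $a\le k$, and that $a/3\le b\le2k-a$ or $b\ge2k$. Then some failing pair has $\delta_a\le\delta$ and $\theta_{a,b}^2$ at most the right side of (14), evaluated at $\delta_a=\delta$.*

*(iii) With no constraint on $\delta_a$,*
$$(\theta^*_{a,b})^2=\begin{cases}a\min\{b,2k\}/(4k^2),&a\le k,\\ \min\{1-k/b,\ 1/(1+\gamma_a)\},&a>k,\ b\ge a+k.\end{cases}$$

*Proof.* In (i) we have $\gamma_a\le C^2\le2\gamma_a$. Hence $p=\min\{\delta,1/(1+C^2)\}$ lies in $[1/(1+2\gamma_a),\rho]$, and $\lambda\le p$. Apply Lemma 12(i) and (5) if $C^2=\gamma_a$, and Lemma 12(ii) otherwise.

In (ii) take $p=\min\{\delta,a/(2k)\}$, so that again $\lambda\le p$. Apply Lemma 12(i) if $b\ge2k$, and Lemma 12(iii) otherwise.

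The lower bounds in (iii) follow from Corollary 8 and (5). For the upper bounds, first take $\Phi=I-uu^*$ with $u$ as in (17). It has $\theta_{a,b}^2=\rho_a\rho_b$. This settles $a\le k$ and gives the bound $1/(1+\gamma_a)$ for $a>k$.

It remains to approach $1-k/b$ when $b\ge a+k$. Work in $\mathbb R^{k+m}$ with $m\ge b$. Put $T=\{1,\dots,k\}$, $\zeta=\mathbf 1_T-\mathbf 1_{T^c}$ and
$$G=I-\frac{\mathbf 1_T\mathbf 1_T^*}{k}-\frac{\mathbf 1_{T^c}\mathbf 1_{T^c}^*}{m}+\frac{\zeta\zeta^*}{b}.$$
This matrix is positive semidefinite and annihilates $\mathbf 1_T+(k/m)\mathbf 1_{T^c}$. Therefore $\Phi=G^{1/2}$ fails.

The term with denominator $m$ contributes at most $\sqrt{ab}/m$ to $\theta_{a,b}$. After changing signs on $T^c$, the rest of $E=G-I$ is
$$E'=\frac{\mathbf 1\mathbf 1^*}{b}-\frac{\mathbf 1_T\mathbf 1_T^*}{k}.$$
Let $x$ be an $a$-sparse unit vector whose entries sum to $X$ on $T$ and to $Y$ on $T^c$. For $|B|=b$, the number $\|(E'x)_B\|_2^2$ is an affine function of $|B\cap T|$. Its values at $0$ and $k$ are, respectively,
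$$\frac{(X+Y)^2}{b}\le\frac ab,\qquad \frac{Y^2}b+\Big(\frac1k-\frac1b\Big)X^2\le\frac ab\|x_{T^c}\|_2^2+\Big(1-\frac kb\Big)\|x_T\|_2^2 .$$
Both are at most $1-k/b$. Letting $m\to\infty$ completes the proof. ∎

*Remark 15.* For $2\le a\le k$, the excluded range $\delta<1/(1+2\gamma_a)=a/(4k-a)$ is exactly where (4) already guarantees recovery. For such $a$, and for $b$ as in Theorem 14(ii), conditions (4) and (14) therefore describe all upper bounds on $(\delta_a,\theta_{a,b})$ that guarantee recovery for every tight frame.

The examples are not confined to $D=I$. For any tight frame $D_0$, replacing $(I,\Phi)$ by $(I\oplus D_0,\Phi\oplus I)$ replaces $E$ by $E\oplus0$. This preserves failure and all the bounds above. Sharpness thus holds for a class of arbitrarily redundant and coherent frames, which partly answers the question in [3, Remark 7]. We do not claim it for each individual frame.

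## 4. Conclusion

A single criterion on nested rectangular blocks of $D^*(\Phi^*\Phi-I)D$ guarantees stable $l_1$-analysis recovery for every tight frame. It weakens (3) and removes the restriction $a\le k$. It also weakens (4) for all $t\ge4/3$, and for $t<4/3$ when $w(t)k$ is an integer.

Three questions remain unresolved here:

- the exact value of $\omega^*_{a,s}$ for general finite $k$ in Theorem 13(iii);
- the exact joint boundaries outside the ranges of Theorem 14;
- the value of $\theta^*_{a,b}$ for $k<a\le b<a+k$.

## References

[1] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 59–73, 2011.

[2] J. Lin, S. Li, and Y. Shen, "New bounds for restricted isometry constants with coherent tight frames," *IEEE Transactions on Signal Processing*, vol. 61, pp. 611–621, 2013.

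[3] Y. Wang and J. Wang, "Improved RIP conditions for compressed sensing with coherent tight frames," *Discrete Dynamics in Nature and Society*, 2017.

[4] T. T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," *IEEE Transactions on Signal Processing*, vol. 61, pp. 3279–3290, 2013.

[5] T. T. Cai, L. Wang, and G. Xu, "Shifting inequality and recovery of sparse signals," *IEEE Transactions on Signal Processing*, vol. 58, pp. 1300–1308, 2010.

[6] T. T. Cai, L. Wang, and G. Xu, "New bounds for restricted isometry constants," *IEEE Transactions on Information Theory*, vol. 56, pp. 4388–4394, 2010.

[7] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 60, pp. 122–132, 2014.

[8] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$," *IEEE Transactions on Information Theory*, vol. 64, pp. 1699–1705, 2018.

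[9] R. Zhang and S. Li, "Optimal D-RIP bounds in compressed sensing," *Acta Mathematica Sinica (English Series)*, vol. 31, pp. 755–766, 2015.

[10] W. Chen and Y. Li, "Stable recovery of signals with the high order D-RIP condition," *Acta Mathematica Scientia*, vol. 36B, pp. 1721–1730, 2016.

[11] J. Huang, J. Wang, F. Zhang, and W. Wang, "New sufficient conditions of signal recovery with tight frames via $l_1$-analysis," arXiv:1710.11124, 2017.

[12] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[13] J. Andersson and J.-O. Strömberg, "On the theorem of uniform recovery of random sampling matrices," arXiv:1206.5986, 2012.

[14] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Transactions on Information Theory*, vol. 55, pp. 2203–2214, 2009.
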